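\documentclass[12pt, reqno]{amsart}

\usepackage{amssymb, amsmath, hyperref, fullpage}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\p}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\LCD}{{\mathrm{LCD}}}

\begin{document}

\title{Short proofs of two small ball estimates for quasi-norms}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short, self-contained proof of the Littlewood-Offord estimate for quasi-norms due to Friedland, Giladi and Gu\'edon. It concerns sums of a non-degenerate family of vectors in $\R^n$ with i.i.d.\ anti-concentrated coefficients, at scales at least $\sqrt n$ divided by the least common denominator. The analysis of level sets is replaced by one application of the triangle inequality and one of Jensen's inequality. We also shorten the proof of their estimate for densities of finite Sobolev norm. Both results are proved under the original hypotheses. Their printed constants need a correction, as we show by examples, and we supply explicit ones.
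\end{abstract}

\maketitle

\section{Introduction}

Let $\|\cdot\|$ be a quasi-norm on $\R^n$ whose unit ball $K$ is a Borel set, and let $C_K$ satisfy
\[
\|x+y\|\le C_K\big(\|x\|+\|y\|\big),\qquad x,y\in\R^n .
\]
Given a random vector $X$ in $\R^n$ and $t>0$, we look for upper bounds on $\p(\|X\|\le t)$.

\smallskip

Geometric methods give such bounds for log-concave vectors in the Euclidean norm \cite{Pao12} and for Gaussian vectors in general norms \cite{LO05}. Friedland, Giladi and Gu\'edon \cite{FGG14} used Fourier analysis to treat arbitrary quasi-norms in two situations: when $X$ has a density of finite Sobolev norm, and when $X=\sum_k\delta_ka_k$, with fixed vectors $a_k$ and i.i.d.\ anti-concentrated coefficients $\delta_k$. Their second result is our main subject. It extends Euclidean estimates of Friedland and Sodin \cite{FS07} and of Rudelson and Vershynin \cite{RV09}, which build on the method of Hal\'asz \cite{Hal77}.

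\smallskip

That method leads to an integral of $e^{-c\rho^2}$, where $\rho(\theta)$ is the distance from a linear image of $\theta$ to the integer lattice. The difficulty is that the hypotheses control $\rho$ only on a fixed ball, while the integral must be bounded at arbitrarily large scales. In \cite{FS07, RV09, FGG14}, sublevel sets of $\rho$ are split into small, well separated pieces. In \cite{FGG14} one then counts the pieces in spherical shells, bounds the Gaussian measure of each, sums over the shells and integrates over the levels. A shorter route in the Euclidean case was found by Eliseeva and Zaitsev \cite{EZ13} for $n=1$ and by Eliseeva \cite{Eli13} for all $n$. They pass to an auxiliary infinitely divisible law, and change the scale using Esseen's inequality, its converse for non-negative characteristic functions, and the covering inequality for concentration functions.

\smallskip

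The proof below needs neither level sets nor an auxiliary law. If $\theta_0$ minimizes $\rho$ on a unit cube, then $2\rho(\theta)\ge\rho(\theta-\theta_0)$ on that cube. So the hypotheses control $\rho$ pointwise on \emph{every} unit cube. By Jensen's inequality, the Gaussian measures in question are dominated by mixtures of uniform measures on such cubes, and this finishes the proof. The use of subadditivity of $\rho$ comes from \cite{FS07, RV09}, where it is applied to pairs of points of a sublevel set. Comparison with a minimizer is a familiar device in multiplicative number theory, see e.g.\ \cite[Appendix A]{MRT15}. Our contribution is to combine it with the averaging over cubes, in Lemma \ref{lem cube}.

\smallskip

We keep the smoothing step of \cite{FGG14}, which is based on \cite{FG11}, and recall its proof. Let $G$ be a standard Gaussian vector in $\R^n$ independent of $X$, and put
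\[
\phi_X(\xi)=\E e^{i\langle\xi,X\rangle},\qquad \Phi(t)=\E\big|\phi_X(G/t)\big| .
\]
By Fourier inversion, the density of $X/t+G$ is at most
\[
(2\pi)^{-n}\int_{\R^n}|\phi_X(\xi/t)|e^{-|\xi|_2^2/2}d\xi=(2\pi)^{-n/2}\Phi(t).
\]
Hence, for Borel sets $D,L$ with $K+D\subseteq L$,
\begin{align}\label{smooth general}
\p\big(\|X\|\le t\big)\,\gamma_n(D)\le\p\big(X/t+G\in L\big)\le(2\pi)^{-n/2}|L|\,\Phi(t).
\end{align}
The choice $D=K$, $L=2C_KK$ gives
\begin{align}\label{smooth}
\p\big(\|X\|\le t\big)\le\frac{|K|}{\gamma_n(K)}\Big(\sqrt{2/\pi}\,C_K\Big)^n\Phi(t).
\end{align}
It remains to bound $\Phi(t)$. We do so for Sobolev densities in Section \ref{sec cont} and for weighted sums in Section \ref{sec lo}. The two sections are independent. Some numerical factors were dropped from the statements in \cite{FGG14}. We restore them, and Section \ref{sec const} shows that a correction is necessary.

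\smallskip

\noindent{\bf Notation.} We write $|x|_p=(\sum_j|x_j|^p)^{1/p}$ and $u_+=\max(u,0)$. The Euclidean distance is $d_2$, the standard Gaussian measure is $\gamma_n$, the volume of $L$ is $|L|$, and the surface area of the unit sphere is $|\mathbb S^{n-1}|$. References to \cite{FGG14} are to its arXiv version.

\section{Small ball estimates for vectors with a density}\label{sec cont}

Let $\mathcal Ff(\xi)=\hat f(\xi)=\int e^{i\langle\xi,x\rangle}f(x)dx$. For $\beta>0$ and $1<p\le2$, set $p'=p/(p-1)$ and
\[
\|f\|_{\beta,p}=\big\|\mathcal F^{-1}\big((1+|\xi|_2^2)^{\beta/2}\hat f\,\big)\big\|_{L_p(\R^n)} .
\]

\begin{thm}\label{thm sob}
Let $\beta,t>0$ and $1<p\le 2$, and let $X$ have a density $f_X$ with $\|f_X\|_{\beta,p}<\infty$. Put $m=n-\beta p$, $s=pt^2/2$ and $C_K'=(2\pi)^{1/p'}C_K/\pi\le C_K$. Then
\[
\p\big(\|X\|\le t\big)\le(C_K')^n\frac{|K|}{\gamma_n(K)}\|f_X\|_{\beta,p}\cdot t^n\big(|\mathbb S^{n-1}|B\big)^{1/p},
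\]
where $B$ is given by any applicable line of
\begin{align}\label{def B}
B=\begin{cases}
s^{-m/2}\Gamma(m/2) & s\le1,\ m>2,\\
s^{-m/2}\log(e/s) & s\le1,\ 0<m\le2,\\
\log(e/s) & s\le1,\ m\le0,\\
2e^{-s/9}+s^{-m/2}\Gamma(m/2) & s\ge1,\ 2s\le m,\\
3e^{-s/9} & s\ge1,\ m\le2s\le n,\\
\big(\frac ns\log\frac{2es}n\big)^{n/2} & s\ge1,\ n\le2s.
\end{cases}
\end{align}
\end{thm}

The six values of $t^n(|\mathbb S^{n-1}|B)^{1/p}$ are exactly the six bounds on $M(\beta,p,n,t)$ in \cite[Theorem 2.1]{FGG14}. As in that paper, the work lies in a radial integral. Here a single inequality settles four of the cases.

\begin{lem}\label{lem radial}
For $s>0$ and $m<n$,
\[
I:=\int_0^\infty r^{n-1}(1+r^2)^{(m-n)/2}e^{-sr^2}dr\le B.
\]
\end{lem}

\begin{proof}
For every positive $k\in[m,n]$ we have $(1+r^2)^{(m-n)/2}\le(1+r^2)^{(k-n)/2}\le r^{k-n}$, so
\[
I\le\int_0^\infty r^{k-1}e^{-sr^2}dr=\tfrac12s^{-k/2}\Gamma(k/2).
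\]
Taking $k=m$ gives the first and fourth lines of \eqref{def B}. Taking $k=n$ gives the sixth, since $\frac12\Gamma(n/2)\le n^{n/2}$. Taking $k=2s$ gives the fifth, since for $s\ge1$
\[
s^{-s}\Gamma(s)=\int_0^\infty(ue^{-u})^{s-1}e^{-u}du\le e^{1-s}.
\]

In the second and third lines $s\le1$, and we may assume $0\le m\le2$ because $I$ increases with $m$. Split the integral at $r=1$. Using $e^{-x}\le1-3x/5$ on $[0,1]$ and $u^{m/2-1}\le\max(1/u,1)$, we get
\[
I\le\int_0^1e^{-sr^2}dr+\frac{s^{-m/2}}2\int_s^\infty u^{m/2-1}e^{-u}du
\le s^{-m/2}\Big(1-\frac s5+\frac12\log\frac1s+\frac1{2e}\Big).
\]
The last bracket is at most $\log(e/s)$, as $2e>5$ and $1-s\le\log(1/s)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm sob}]
The Hausdorff-Young inequality states that $\|\hat h\|_{L_{p'}}\le(2\pi)^{n/p'}\|h\|_{L_p}$. Together with H\"older's inequality, it gives
\[
(2\pi)^{n/2}\Phi(t)=t^n\int_{\R^n}|\hat f_X(\xi)|e^{-t^2|\xi|_2^2/2}d\xi
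\le t^n(2\pi)^{n/p'}\|f_X\|_{\beta,p}\big(|\mathbb S^{n-1}|I\big)^{1/p}.
\]
Insert this in \eqref{smooth} and apply Lemma \ref{lem radial}.
\end{proof}

\section{Littlewood-Offord estimates for quasi-norms}\label{sec lo}

\subsection{The estimate and its proof}

Fix an $N\times n$ matrix $A$ with rows $a_1,\dots,a_N$ and a number $b\in(0,1)$. Let $\delta_1,\dots,\delta_N$ be independent copies of a real random variable $\delta$. We assume that
\begin{align}\label{def X}
X=\sum_{k=1}^N\delta_ka_k,\qquad\sup_{x\in\R}\p\big(|\delta-x|\le1\big)\le1-b .
\end{align}
For $\alpha>0$ and $\gamma\in(0,1)$, the least common denominator of \cite{RV09} is
\[
\LCD_{\alpha,\gamma}(A)=\inf\big\{|\theta|_2:\ \theta\in\R^n,\ d_2(A\theta,\Z^N)<\min(\gamma|A\theta|_2,\alpha)\big\}.
\]

\begin{thm}\label{thm lo}
Suppose that \eqref{def X} holds and that $|A\theta|_2\ge|\theta|_2$ for every $\theta\in\R^n$. Then for every positive $t\ge\sqrt n/\LCD_{\alpha,\gamma}(A)$,
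\begin{align}\label{main}
\p\big(\|X\|\le t\big)\le\frac{|K|}{\gamma_n(K)}\Big(\sqrt{2/\pi}\,C_K\Big)^n\left(\Big(\frac{10\,t}{\gamma\sqrt b}\Big)^n+e^{-b\alpha^2}\right).
\end{align}
Moreover, for every $p>0$, with $C_p=\max\{2^{1/p-1},1\}$,
\begin{align}\label{main lp}
\p\big(|X|_p\le tn^{1/p}\big)\le(200\,C_p)^n\left(\Big(\frac{t}{\gamma\sqrt b}\Big)^n+e^{-b\alpha^2}\right).
\end{align}
\end{thm}

The proof of \cite[Theorem 3.1]{FGG14} yields \eqref{main} with an unspecified absolute constant in place of $10$. Since $10\sqrt{2/\pi}<8$, inequality \eqref{main} implies the statement printed there with $8C_K$ in place of $C_K/\pi$. With $C_K/\pi$ that statement is false, see Section \ref{sec const}.

For the proof, assume the hypotheses of the theorem and put
\[
\rho(\theta)=d_2\big(A\theta/t,\Z^N\big).
\]
This function is continuous, and $\rho(\theta-\theta')\le\rho(\theta)+\rho(\theta')$ because $\Z^N$ is a group. The assumptions on $A$ and $t$ give
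\begin{align}\label{near zero}
\rho(\theta)\ge\min\big(\gamma|\theta|_2/t,\alpha\big)\qquad\text{whenever }|\theta|_2<\sqrt n .
\end{align}
We begin with the usual symmetrization, as in \cite{Hal77, FS07, RV09, FGG14}.

\begin{lem}[Symmetrization]\label{lem sym}
We have $\displaystyle\Phi(t)\le\sup_{z\ge1/(2\pi)}\E e^{-4b\rho(zG)^2}$.
\end{lem}

\begin{proof}
Let $\delta'$ be an independent copy of $\delta$. By \eqref{def X}, the event $|\delta-\delta'|>1$ has probability at least $b$. Let $Z$ have the law of $|\delta-\delta'|/(2\pi)$ conditioned on this event. Since $1-\cos2\pi x=2\sin^2\pi x\ge8d_2(x,\Z)^2$, for every real $u$ we have
\[
|\phi_\delta(u)|^2=\E\cos\big(u(\delta-\delta')\big)\le1-8b\,\E d_2(uZ,\Z)^2\le\exp\big(-8b\,\E d_2(uZ,\Z)^2\big).
\]
Take square roots and multiply over $u=\langle a_k,\theta\rangle/t$, $1\le k\le N$. By Jensen's inequality,
\[
|\phi_X(\theta/t)|\le e^{-4b\,\E\rho(Z\theta)^2}\le\E e^{-4b\rho(Z\theta)^2}.
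\]
Integrate with respect to $d\gamma_n(\theta)$ and use $Z\ge1/(2\pi)$.
\end{proof}

The next lemma replaces the whole analysis of level sets.

\begin{lem}[Averaging over cubes]\label{lem cube}
For every $z\ge1/(2\pi)$,
\[
\E e^{-4b\rho(zG)^2}\le\Big(\frac{10\,t}{\gamma\sqrt b}\Big)^n+e^{-b\alpha^2}.
\]
\end{lem}

\begin{proof}
Put $h=\big(e^{-4b\rho^2}-e^{-b\alpha^2}\big)_+$, and let $U$ be uniform on $Q=[-\frac12,\frac12]^n$ and independent of $G$. Fix $y\in\R^n$, and let $\theta_0$ minimize $\rho$ on $y+Q$. Every interior point $\theta$ of this cube satisfies $|\theta-\theta_0|_2<\sqrt n$, so by \eqref{near zero},
\[
2\rho(\theta)\ge\rho(\theta)+\rho(\theta_0)\ge\rho(\theta-\theta_0)\ge\min\big(\gamma|\theta-\theta_0|_2/t,\alpha\big).
\]
Thus $h(\theta)\le\exp(-b\gamma^2|\theta-\theta_0|_2^2/t^2)$ at these points. Integrating this Gaussian over all of $\R^n$, we obtain
\begin{align}\label{one cube}
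\E h(y+U)\le\Big(\frac{\sqrt\pi\,t}{\gamma\sqrt b}\Big)^n\qquad\text{for every }y\in\R^n.
\end{align}

Let $g$ be the density of $zG$. Since $\E|\theta-U|_2^2=|\theta|_2^2+n/12$, Jensen's inequality bounds the density of $zG+U$ from below:
\[
\E g(\theta-U)\ge e^{-n/(24z^2)}g(\theta)\ge e^{-\pi^2n/6}g(\theta).
\]
As $h\ge0$, this and \eqref{one cube} with $y=zG$ give
\[
\E h(zG)\le e^{\pi^2n/6}\,\E h(zG+U)\le\Big(\frac{e^{\pi^2/6}\sqrt\pi\,t}{\gamma\sqrt b}\Big)^n .
\]
Finally, $e^{\pi^2/6}\sqrt\pi<10$ and $e^{-4b\rho^2}\le h+e^{-b\alpha^2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm lo}]
Inequality \eqref{main} follows at once from \eqref{smooth} and Lemmas \ref{lem sym} and \ref{lem cube}.

To obtain \eqref{main lp} with a numerical constant independent of $p$, use \eqref{smooth general} with
\[
K=\big\{x:|x|_p\le n^{1/p}\big\},\qquad D=[-1,1]^n,\qquad L=\Big\{y:\sum_{j=1}^n(|y_j|-1)_+^p\le n\Big\}.
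\]
From $r^p\ge ep\log r$ we get $\int_0^\infty e^{-r^p/(2p)}dr\le\int_0^\infty\min(1,r^{-e/2})dr<4$. Hence
\[
|L|\le\int_{\R^n}\exp\Big(\frac{n-\sum_j(|y_j|-1)_+^p}{2p}\Big)dy\le\big(10e^{1/(2p)}\big)^n\le(20C_p)^n .
\]
Also $(2\pi)^{n/2}\gamma_n(D)\ge(2e^{-1/2})^n\ge1$. So $\p(|X|_p\le tn^{1/p})\le(20C_p)^n\Phi(t)$, and the same two lemmas give \eqref{main lp}.
\end{proof}

\subsection{The constants in Theorems \ref{thm sob} and \ref{thm lo}}\label{sec const}

Our statements differ from those printed in \cite{FGG14} in three constants. The examples below show that none of the three can be kept. They play no role in the proofs.

\smallskip

\noindent{\bf The constant in \eqref{main}.} The printed bound is
\begin{align}\label{printed}
\frac{|K|}{\gamma_n(K)}\Big(\frac{C_K}\pi\Big)^n\left(\Big(\frac t{\gamma\sqrt b}\Big)^n+e^{-b\alpha^2}\right).
\end{align}
It omits two factors that occur in its proof: $(2\pi)^{n/2}$ in front, and an absolute constant multiplying $t$. It fails already for $n=1$ and $C_K=1$, whichever of its two terms dominates.

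First take $K=[-1,1]$, $(a_1,a_2)=(1,\sqrt2)$, $\gamma=1/2$, $b=1/100$ and $t=10^{-3}$. Let $\delta=3$ with probability $b$ and $\delta=0$ otherwise. Let $\alpha>0$ be the minimum of $d_2(A\theta,\Z^2)$ over $1/4\le|\theta|\le1/t$. For $|\theta|\le1/4$ this distance equals $|A\theta|_2$, so $\LCD_{\alpha,\gamma}(A)\ge1/t$. Here $\p(X=0)>0.98$, while \eqref{printed} is less than $0.96$ because $\gamma_1(K)>0.68$.

Next take $K=[-2,2]$, $a_k=N^{-1/2}$, $\gamma=0.99$, $b=1/4$, $t=1.01/\sqrt N$ and $\alpha=\sqrt N/101$. Let $\delta$ equal $-1.01$, $0$, $1.01$ with probabilities $\frac14,\frac12,\frac14$. For $|\theta|\le\sqrt N$ we have $d_2(A\theta,\Z^N)=\min(|\theta|,\sqrt N-|\theta|)$, so $\LCD_{\alpha,\gamma}(A)\ge\sqrt N-\alpha=1/t$. For large $N$, Stirling's formula gives
\[
\p(X\in tK)=4^{-N}\sum_{|j|\le2}\binom{2N}{N+j}=\frac{5+o(1)}{\sqrt{\pi N}}>\frac{2.8}{\sqrt N},
\]
while \eqref{printed} is less than $2.75/\sqrt N$ because $\gamma_1(K)>0.95$.

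\smallskip

\noindent{\bf The constant $C_p$.} It is printed with a minimum in place of the maximum. The maximum is the quasi-norm constant of $|\cdot|_p$, and for $p\ge1$ the two differ by a factor of at most $2$. The minimum would keep $C_p$ bounded as $p\to0$, which is impossible. Indeed, let $n=2$, $b=0.3$, $\gamma=1/2$, and let $\delta$ be standard Gaussian. Let half of the rows of $A$ be $(\sqrt{2/N},0)$ and half be $(0,\sqrt{2/N})$. Then $X$ is standard Gaussian and $\LCD_{\alpha,\gamma}(A)\ge\sqrt{N/8}$ for every $\alpha$. Letting $N,\alpha\to\infty$ and then $t\to0$, we would find that the area of $\{|x|_p\le2^{1/p}\}$ is bounded in $p$. But as $p\downarrow0$ these sets increase, and their union contains $\{|x_1x_2|<1\}$, which has infinite area.

\smallskip

\noindent{\bf The constant $C_K'$.} The introduction of \cite{FGG14} implicitly sets $C_K'=C_K/\pi$, and Theorem \ref{thm sob} includes in addition the Hausdorff-Young factor $(2\pi)^{1/p'}$. Take $X$ standard Gaussian, $K=\{|x|_2\le\sqrt n\}$, $n\ge3$, $t=1$, $p=2$, and let $\beta\to0$. Then $\|f_X\|_{\beta,2}\to(4\pi)^{-n/4}$, and the first line of \eqref{def B} gives $|\mathbb S^{n-1}|B\to2\pi^{n/2}$. Since $|K|\le(2\pi e)^{n/2}$, the value $C_K'=1/\pi$ would imply $\gamma_n(K)^2\le\sqrt2\,(e/\pi)^{n/2}$. This is false for large $n$, as $\gamma_n(K)\to1/2$.

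\end{document}
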